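# Robustness of Dissipativity in Markov Decision Processes: A Cyclic Monotonicity Criterion and a Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional dissipativity theory of economic Model Predictive Control (MPC) allows stage costs that are nonlinear in the state distribution, but does not say when they admit a storage functional. We study this question for an expected cost plus a nonlinear term. For Markov Decision Processes with transition densities, a Doeblin-type condition and attained Bellman maxima, we prove that every term with a small Lipschitz constant admits a storage functional if and only if a cyclic monotonicity condition on steady states holds. One explicit storage functional then serves all these terms.

We next consider smooth unconstrained systems with a nondegenerate cost and additive noise having a smooth, exponentially decaying density. If the optimal closed loop is a geometrically ergodic diffeomorphism and the input is effective, then arbitrarily small concave terms make periodic operation better than every steady state. These terms can be small in any Hölder norm $C^{1,\alpha}$ with $\alpha<1$. If the closed loop is a contraction, terms that are small in $C^{1,1}$ preserve strict dissipativity. For the controllable Linear Quadratic Regulator with nondegenerate Gaussian noise, $\alpha=1$ is the exact threshold unless the closed-loop matrix is zero.

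## 1 Introduction

Economic MPC minimizes a cost that measures performance directly, instead of a distance to a reference. Its stability theory rests on dissipativity. A storage function certifies that no trajectory outperforms the best steady state in the long run, and a strict version of the inequality yields a Lyapunov function [1].

Gros and Zanon [5] carried this theory over to Markov Decision Processes (MDPs) by treating the distribution of the state as the state. Both the stage cost and the storage may then be nonlinear functionals of a probability measure. They construct a storage functional for the Gaussian Linear Quadratic Regulator (LQR). Later work treats discounting [6], turnpike properties [13, 14], risk-averse costs [15], closed-loop MPC [16] and distribution feedback [17]. Outside linear-quadratic problems and particular examples, these works take dissipativity, or a related turnpike or Lyapunov property, as a hypothesis.

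For an expected cost, a solution of the average-cost Bellman equation gives non-strict dissipativity at once. This argument is lost as soon as a nonlinear term, such as a risk penalty, is added. The first question to settle is therefore whether dissipativity survives when that term is small.

For deterministic systems, Müller, Angeli and Allgöwer [10] proved robustness of dissipativity to small changes in the constraints, under regularity assumptions. Second-order tests for the benefit of periodic operation go back to [2]. In continuous-time mean field control, Masoero [7] constructed a cost for which stationary solutions are not optimal; see also [3]. To our knowledge, no criterion is available for a given MDP to tolerate all small nonlinear terms.

*Contributions:* We define the dissipativity margin of an MDP as the largest Lipschitz constant up to which every nonlinear term admits a storage functional. Under the conditions stated in the abstract, Theorem 1 determines this margin from steady-state data, up to a factor depending only on the ergodicity coefficient. It also constructs the storage functional. Theorem 2 shows that the margin is zero for smooth, ergodic systems with additive noise, an invertible optimal closed loop and an effective input. This includes scalar linear systems whose margin is infinite without noise. Theorem 3 shows that, for contractive closed loops, a small bound on the curvature of the term restores strict dissipativity.

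Our storage functional adapts Rockafellar's potential for cyclically monotone maps [11]. Extracting a gain from a slow cycle is an idea familiar from stochastic pumps [18], and an integrability condition related to the symmetry used in Section 4 appears in [9].

Section 2 fixes the setting and Section 3 proves the criterion. Section 4 treats additive noise, Section 5 settles the LQR case, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Markov Decision Processes and Functional Dissipativity

Consider an MDP with Borel state and action spaces, transition kernel $\xi[\,\cdot\,|\,s,a]$ and stage cost $L$. Policies $\pi$ may be randomized, and $\mathcal T_\pi\rho$ is the successor of the state distribution $\rho$. We write $\langle\rho,p\rangle=\int p\,\mathrm d\rho$, and $\ell[\rho,\pi]$ for the expectation of $L(s,a)$ when $s\sim\rho$ and $a\sim\pi(\cdot|s)$.

Fix a measurable weight $W\ge1$. Let $\mathcal M$ be the set of probability measures with $\langle\rho,W\rangle<\infty$. It is complete for $\|\rho-\sigma\|_W=\int W\,\mathrm d|\rho-\sigma|$. Let $\mathcal B$ be the space of bounded measurable functions, and set
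$$\|p\|=\sup p-\inf p,\qquad \mathcal B_r=\{p\in\mathcal B:\|p\|\le r\}.$$
The total variation distance is $d(\rho,\sigma)=\sup_{p\in\mathcal B_1}\langle\rho-\sigma,p\rangle$. Lipschitz constants of functionals refer to $d$.

We take the expected cost in rotated form:
$$L\ge0,\qquad \min_aL(s,a)=0\quad\text{for all }s.\tag{1}$$
An MDP whose average-cost Bellman equation has a solution $(L_0,h)$, with attained minimum, is brought to this form by replacing $L$ with $L-L_0+\mathbb E[h(s_+)\,|\,s,a]-h(s)$. If $h/W$ is bounded, this only changes storage functionals by a linear term.

Given a Lipschitz functional $F:\mathcal M\to\mathbb R$, define
$$\mathcal L_F[\rho,\pi]=\ell[\rho,\pi]+F[\rho]-L_F,\qquad L_F=\inf_{\sigma=\mathcal T_{\pi}\sigma\in\mathcal M}\ \ell[\sigma,\pi]+F[\sigma].\tag{2}$$

**Definition 1 (Functional dissipativity, after [5]).** The term $F$ is *dissipative* if there is a functional $\lambda:\mathcal M\to\mathbb R$ such that
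$$\mathcal L_F[\rho,\pi]+\lambda[\rho]-\lambda[\mathcal T_\pi\rho]\ge0\tag{3}$$
for all $\rho,\pi$ with $\rho,\mathcal T_\pi\rho\in\mathcal M$. It is *strictly dissipative* at $\rho_\star$ if the right-hand side can be replaced by $\varrho(d(\rho,\rho_\star))$ with $\varrho\in\mathcal K_\infty$.

**Definition 2 (Dissipativity margin).** The margin $R_\star$ is the supremum of all $R$ such that every $R$-Lipschitz $F$ is dissipative.

We will describe $R_\star$ through the Bellman operator
$$Hp(s)=\sup_a\Big\{\int p\,\mathrm d\xi[\,\cdot\,|\,s,a]-L(s,a)\Big\}.$$
By (1), $\inf p\le Hp\le\sup p$. Let $\theta\in[0,1]$ be a constant such that $\|Hp\|\le\theta\|p\|$ for all $p\in\mathcal B$.

**Assumption 1.** There is $\bar r\in(0,\infty]$ with the following properties for every $\|p\|<\bar r$. The supremum in $Hp$ is attained by a measurable deterministic policy $\pi_p$, which we fix. The operator $\mathcal T_p=\mathcal T_{\pi_p}$ maps $\mathcal M$ into itself. The Lipschitz constant $\delta_N(p)$ of $\mathcal T_p^N$ for $\|\cdot\|_W$ tends to zero as $N\to\infty$.

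The last condition is $W$-uniform ergodicity [8]. It gives a unique steady state $\sigma_p\in\mathcal M$ for $\pi_p$, which is the MPC policy with horizon one and terminal cost $-p$. By the definition of $H$,
$$\langle\mathcal T_\pi\rho,p\rangle-\langle\rho,Hp\rangle\le\ell[\rho,\pi],\quad\text{with equality for }\pi=\pi_p.\tag{4}$$

**Remark 1.** Suppose that measurable maximizers exist and that the Doeblin-type condition
$$d\big(\xi[\,\cdot\,|\,s,a],\xi[\,\cdot\,|\,s',a']\big)\le\theta<1\quad\text{for all }s,a,s',a'$$
holds. Then Assumption 1 holds with $W=1$ and $\bar r=\infty$. Comparing a maximizer at $s$ with a zero-cost action at $s'$ also gives $\|Hp\|\le\theta\|p\|$.

## 3 Cyclic Monotonicity and Storage Functionals

In this section we reduce the existence of storage functionals to a condition on the steady states $\sigma_p$.

**Definition 3 (Cyclic monotonicity).** Let $r<\bar r$. The MDP is *cyclically monotone on* $\mathcal B_r$ if, for all $m$ and all $p_1,\dots,p_m\in\mathcal B_r$ with $p_{m+1}=p_1$,
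$$Z(p_1,\dots,p_m):=\sum_{i=1}^m\langle\sigma_{p_i},Hp_i-Hp_{i+1}\rangle\ge0.$$
We denote by $r_\star$ the supremum of these radii.

**Theorem 1.** Let Assumption 1 hold, and let $r<\bar r$.

1. If the MDP is not cyclically monotone on $\mathcal B_r$, then some concave $(1+\theta)r$-Lipschitz $F$ is not dissipative.
2. Suppose that the MDP is cyclically monotone on $\mathcal B_r$, that $\theta<1$, and that the transitions have densities with respect to one $\sigma$-finite measure $\upsilon$. Then a single convex, $r$-Lipschitz functional $\lambda:\mathcal M\to[0,r]$ satisfies (3) for every $(1-\theta)r$-Lipschitz $F$.

In particular, if $\bar r=\infty$, $\theta<1$ and the transitions have such densities, then
$$(1-\theta)\,r_\star\le R_\star\le(1+\theta)\,r_\star .$$

**Remark 2.** The term in the first statement is a minimum of finitely many expectations. It is the cost of a decision that must be fixed before the state is observed. The variance and the conditional value-at-risk [12] have the same form, with a real-valued decision.

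The first statement rests on the following construction.

**Lemma 1.** Let Assumption 1 hold and $\|p_i\|<\bar r$. Put $\psi_i=Hp_i-p_i$ and $F[\rho]=\min_i\langle\rho,\psi_i\rangle$. Then $L_F\ge0$. If $\delta_N:=\max_i\delta_N(p_i)\le\frac12$, there is an $mN$-periodic trajectory in $\mathcal M$ along which the sum of $\ell+F$ over one period is at most
$$Z(p_1,\dots,p_m)+2m\,\delta_N\,\Delta\,\Delta',\tag{5}$$
where $\Delta=\max_i\|\sigma_{p_i}-\sigma_{p_{i+1}}\|_W$ and $\Delta'=\max_i\|Hp_i-Hp_{i+1}\|$.

*Proof.* At a steady state, (4) gives $\ell[\sigma,\pi]+\langle\sigma,\psi_i\rangle\ge0$ for every $i$. Hence $L_F\ge0$.

Apply $\pi_{p_1},\dots,\pi_{p_m}$ in turn, each for a block of $N$ steps. The period map is a contraction, so a periodic trajectory exists. Let $\rho^{(i)}$ be its value at the end of block $i$. The number $e=\max_i\|\rho^{(i)}-\sigma_{p_i}\|_W$ satisfies $e\le\delta_N(e+\Delta)$, so $e\le2\delta_N\Delta$.

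In block $i$, bound $F$ using $\psi_{i-1}$ at the first step and $\psi_i$ at the others. By (4), each step $\rho\mapsto\rho_+$ of this block satisfies $\ell+\langle\rho,\psi_i\rangle=\langle\rho_+-\rho,p_i\rangle$. The block therefore costs at most
$$\begin{aligned}&\langle\rho^{(i)}-\rho^{(i-1)},p_i\rangle+\langle\rho^{(i-1)},\psi_{i-1}-\psi_i\rangle\\&\quad=\langle\rho^{(i)},p_i\rangle-\langle\rho^{(i-1)},p_{i-1}\rangle+\langle\rho^{(i-1)},Hp_{i-1}-Hp_i\rangle.\end{aligned}$$
The sum over $i$ is $\sum_i\langle\rho^{(i)},Hp_i-Hp_{i+1}\rangle\le Z+me\Delta'$. ∎

*Proof (of Theorem 1).* If $Z<0$ for some cycle in $\mathcal B_r$, then (5) is negative for large $N$. Summing (3) over a period would bound the same cost below by $mNL_F\ge0$. Thus the term of Lemma 1 is not dissipative. Its Lipschitz constant is at most $\max_i\|\psi_i\|\le(1+\theta)r$.

For the second statement, define for $q\in\mathcal B_r$
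$$\Lambda(q)=\sup\Big\{\sum_{i=1}^m\langle\sigma_{p_i},Hp_{i+1}-Hp_i\rangle:\ m\ge1,\ p_i\in\mathcal B_r,\ p_1=0,\ p_{m+1}=q\Big\}.$$
Taking $m=1$ gives $\Lambda(q)\ge\inf q$. The inequality $Z(p_1,\dots,p_m,q)\ge0$ gives $\Lambda(q)\le\langle\sigma_q,Hq\rangle\le\sup q$. Extending a chain by one element gives
$$\Lambda(q)\ge\Lambda(p)+\langle\sigma_p,Hq-Hp\rangle\qquad(p,q\in\mathcal B_r).\tag{6}$$
The storage functional is
$$\lambda[\rho]=\sup_{q\in\mathcal B_r}\ \langle\rho,q\rangle-\Lambda(q).\tag{7}$$
It is convex and $r$-Lipschitz, and takes values in $[0,r]$.

Let $R=(1-\theta)r$, $\varphi\in\mathcal B_R$ and $q\in\mathcal B_r$. Then $p=Hq+\varphi$ belongs to $\mathcal B_r$. By (6) and the equality in (4),
$$\Lambda(p)-\Lambda(q)\le\langle\sigma_p,Hp-p+\varphi\rangle=\langle\sigma_p,\varphi\rangle-\ell[\sigma_p,\pi_p].$$
Using (4) again, we obtain
$$\begin{aligned}\langle\mathcal T_\pi\rho,q\rangle-\Lambda(q)&\le\ell[\rho,\pi]+\langle\rho,p-\varphi\rangle-\Lambda(q)\\&\le\ell[\rho,\pi]+\lambda[\rho]-\big(\ell[\sigma_p,\pi_p]+\langle\rho-\sigma_p,\varphi\rangle\big).\end{aligned}$$
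Bound the last bracket below by its infimum over all steady pairs $(\sigma,\pi')$ of finite cost. Taking the supremum over $q$, and then over $\varphi$, yields
$$\ell[\rho,\pi]+\lambda[\rho]-\lambda[\mathcal T_\pi\rho]\ge\sup_{0\le\varphi\le R}\ \inf_{(\sigma,\pi')}\ \ell[\sigma,\pi']+\langle\rho-\sigma,\varphi\rangle.$$

Steady states are absolutely continuous with respect to $\upsilon$, and mixtures of stationary state-action laws are stationary. Hence the pairs $(\sigma,\ell[\sigma,\pi'])$ form a convex subset of $L^1(\upsilon+\rho)\times\mathbb R$. The functions $\varphi$ form a weak-$*$ compact convex subset of $L^\infty(\upsilon+\rho)$.

For a separately affine and continuous function on two convex sets, one of them compact, the supremum and infimum commute [19]. Therefore
$$\ell[\rho,\pi]+\lambda[\rho]-\lambda[\mathcal T_\pi\rho]\ge\inf_{(\sigma,\pi')}\ \ell[\sigma,\pi']+R\,d(\rho,\sigma).\tag{8}$$
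Adding $F[\rho]-L_F$ and using $F[\rho]+R\,d(\rho,\sigma)\ge F[\sigma]$ proves (3). ∎

Strictness now depends only on the steady-state problem.

**Corollary 1.** Under the hypotheses of Theorem 1.2, let $F$ have Lipschitz constant $R'<R=(1-\theta)r$. Suppose that the measures of every minimizing sequence in (2) converge in $d$ to $\rho_\star$. Then $F$ is strictly dissipative at $\rho_\star$ with the storage functional (7), and every trajectory in $\mathcal M$ satisfies
$$\sum_{k<N}\varrho(d(\rho_k,\rho_\star))\le r+\sum_{k<N}\mathcal L_F[\rho_k,\pi_k].$$

*Proof.* Let $e(t)>0$ be the infimum of $\mathcal L_F$ over steady pairs with $d(\sigma,\rho_\star)\ge t/2$. If $d(\rho,\rho_\star)=t$, then (8) bounds the left-hand side of (3) below by $\min\{e(t),(R-R')t/2\}$. This function is positive and nondecreasing on $(0,1]$, so it dominates a $\mathcal K_\infty$ function there. Summation gives the last claim. ∎

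Two examples have a positive margin. First, consider a finite MDP satisfying Remark 1, with a unique optimal action in each state and $L\ge\gamma>0$ for all other actions. Then $\pi_p=\pi_0$ for $\|p\|<\gamma$, so $Z=0$ and $R_\star\ge(1-\theta)\gamma$.

Second, consider a linearly solvable MDP [20]. The action is the law of the next state, and its cost is its Kullback-Leibler divergence from a Markov kernel $K(s,\mathrm ds')=k(s,s')\upsilon(\mathrm ds')$. Let $k$ be a symmetric positive semidefinite kernel with $0<k_1\le k\le k_2$. Then $Hp=\log Ke^p$ and $\sigma_p\propto e^p\,Ke^p\,\upsilon$.

The closed-loop kernels $P_p$ have Doeblin constant at least $k_1/k_2$, and $Hp=\int_0^1P_{tp}\,p\,\mathrm dt$, so we can take $\theta=1-k_1/k_2$. With inner products in $L^2(\upsilon)$, the Jensen and Cauchy-Schwarz inequalities give
$$\langle\sigma_p,Hq-Hp\rangle\le\log\frac{(e^p,Ke^q)}{(e^p,Ke^p)}\le\tfrac12\log(e^q,Ke^q)-\tfrac12\log(e^p,Ke^p).$$
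Thus $Z\ge0$ for every cycle, and $R_\star=\infty$. This example is closely related to the positivity of the Sinkhorn divergence proved in [4].

## 4 Systems with Additive Noise

We now consider
$$s_+=f(s,a)+w,\qquad s\in\mathbb R^n,\ a\in\mathbb R^{n_a},\qquad W(s)=1+|s|^2,$$
with i.i.d. noise. The action is measured from the optimal policy, so that the optimal closed-loop map is $f_0=f(\cdot,0)$. The following assumption thus describes an unconstrained problem with a smooth, nondegenerate optimum.

**Assumption 2.**

1. The functions $f$ and $L$ are smooth, $\partial_af$ is bounded, $L(s,0)=0$, and $L(s,a)\ge c_0|a|^2$ for some $c_0>0$. On $\{|a|\le1\}$, each derivative of $f$ of order at least one, and of $L$ of order at least two, is bounded.
2. The noise has a smooth density $g$ which, together with each of its derivatives, decays exponentially.
3. The optimal chain $s_+=f_0(s)+w$ is $W$-uniformly ergodic.

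Item 2 covers nondegenerate Gaussian noise and bounded noise with a smooth density.

To measure the smoothness of $F$, call $F'[\rho]\in\mathcal B$ its derivative if $\frac{\mathrm d}{\mathrm dt}F[\rho_t]=\langle\sigma-\rho,F'[\rho_t]\rangle$ along all segments $\rho_t=\rho+t(\sigma-\rho)$. For $0<\alpha\le1$, set
$$\|F\|_{1,\alpha}=\sup_\rho\|F'[\rho]\|+\sup_{\rho\ne\sigma}\frac{\|F'[\rho]-F'[\sigma]\|}{d(\rho,\sigma)^\alpha}.$$
This seminorm bounds the Lipschitz constant of $F$.

### 4.1 Loss of Dissipativity

**Theorem 2.** Let Assumption 2 hold. Suppose that $f_0$ is a diffeomorphism of $\mathbb R^n$, and that $\partial_af(s,0)\ne0$ at some point where the density of $\sigma_0$ is positive. Then, for every $\alpha\in(0,1)$ and $\eta>0$, there is a concave $F$ with $\|F\|_{1,\alpha}\le\eta$ for which a periodic trajectory has average cost strictly below $L_F$. No storage functional exists for this $F$. In particular, $R_\star=0$.

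**Remark 3.** The periodic trajectory uses deterministic policies and outperforms even the randomized steady states. The conclusion therefore also holds when only deterministic policies are allowed, as in [5]. It persists under sufficiently small uniform changes of $F$. The theorem rules out a certificate of steady-state optimality, but does not say that the gain from periodic operation is large.

The proof uses three lemmas. Write $Gp(y)=\mathbb E\,p(y+w)$, so that $|\nabla^jGp|_\infty\le c_j\|p\|$ for $j\ge1$. Then $Hp=\mathsf H(Gp)$, where
$$\mathsf HU(s)=\sup_a\ U(f(s,a))-L(s,a).$$
Let $\mathcal U$ be the space of smooth functions whose derivatives of positive order are bounded, and put $|U|_2=|\nabla U|_\infty+|\nabla^2U|_\infty$. The letter $c$ denotes positive constants that may change from line to line.

**Lemma 2.** Let items 1 and 2 of Assumption 2 hold.

1. For $U\in\mathcal U$ with $|U|_2$ small, the maximizer $a_U(s)$ is unique, and $L(s,a)-U(f(s,a))+\mathsf HU(s)\ge c|a-a_U(s)|^2$. The map $y_U(s)=f(s,a_U(s))$ satisfies $Dy_U=Df_0+O(|U|_2)$ uniformly in $s$.
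2. Along finite-dimensional affine families of such $U$, the map $y_U$ is smooth, with derivatives bounded uniformly in $s$. There are bounded symmetric matrices $C_U(s)$ such that
$$D\mathsf H(U)[V]=V\circ y_U,\qquad \tfrac{\mathrm d}{\mathrm dt}\big|_{t=0}\,y_{U+tV}=C_U\nabla V(y_U).$$
At $U=0$, this matrix is $C=f_aL_{aa}^{-1}f_a^\top$, evaluated at $(s,0)$. For a smooth, bounded field of trilinear forms $T$,
$$D^3\mathsf H(0)[V,V,X]=2(C\nabla X)^\top\nabla^2V\,C\nabla V+(C\nabla V)^\top\nabla^2X\,C\nabla V+T[\nabla V,\nabla V,\nabla X],\tag{9}$$
where the derivatives of $V$ and $X$ are evaluated at $f_0(s)$.
3. Under item 3, Assumption 1 holds for some $\bar r>0$, with $\delta_N(p)\to0$ geometrically and uniformly in $p$. The map $t\mapsto\sigma_{p+tv}$ is Lipschitz and differentiable in $\|\cdot\|_W$.
4. Item 3 holds if $f_0$ is a contraction in some Euclidean norm.

For small $\|p\|$, let $P_pu=DH(p)[u]=(Gu)\circ y_{Gp}$ be the closed-loop Markov operator. Define the symmetric bilinear form
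$$S_p(u,v)=\langle\sigma_p,D^2H(p)[u,v]\rangle.$$
We call $p$ *reciprocal* if $S_p(u,P_pv)=S_p(P_pu,v)$ for all $u,v\in\mathcal B$.

**Lemma 3.** Under Assumption 2, suppose that $p$ is not reciprocal. Then there are $v_1,\dots,v_m\in\mathcal B$ and $\gamma>0$ such that $Z(p+\varepsilon v_1,\dots,p+\varepsilon v_m)\le-\gamma\varepsilon^2$ for all small $\varepsilon>0$.

*Proof.* Write $P=P_p$ and $S=S_p$. Take $v_i=(I-P)u_i$ with $u_i\in\mathcal B$, and let $p_i=p+\varepsilon v_i$. For $z\in\mathcal B$, stationarity gives
$$\langle\sigma_{p_i}-\sigma_p,(I-P)z\rangle=\langle\sigma_{p_i},(P_{p_i}-P)z\rangle=\varepsilon S(v_i,z)+O(\varepsilon^2).$$
Moreover, $Hp_i-Hp_{i+1}=\varepsilon(I-P)P(u_i-u_{i+1})+O(\varepsilon^2)$ uniformly. Subtracting $\sigma_p$ from each measure in $Z$ leaves $Z$ unchanged. Hence
$$Z=\varepsilon^2\sum_iQ(u_i,u_i-u_{i+1})+O(\varepsilon^3),\qquad Q(u,v)=S(u,Pv)-S(Pu,Pv).$$

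By hypothesis $Q$ is not symmetric, so we can choose $u,v$ with $Q(u,v)>Q(v,u)$. Let the $u_i$ be $m$ equally spaced points on the loop $u(t)=u\cos t+v\sin t$. As $m\to\infty$, the sum tends to $-\oint Q(u(t),\dot u(t))\,\mathrm dt$. This is a positive multiple of $Q(v,u)-Q(u,v)<0$. ∎

The next lemma is the main step. The noise erases fine oscillations of the terminal cost, but it does not erase the spreading of the state that they cause. This asymmetry is incompatible with reciprocity.

**Lemma 4.** Under the hypotheses of Theorem 2, there are non-reciprocal $p$ with $\|p\|$ arbitrarily small.

*Proof (of Theorem 2).* Choose a non-reciprocal $p$ with $\|p\|<\min\{\bar r,\eta/4\}$, and let $p_i=p+\varepsilon v_i$ be given by Lemma 3. In Lemma 1, both $\Delta$ and $\Delta'$ are $O(\varepsilon)$. We can therefore fix $N$, independently of $\varepsilon$, so that (5) is at most $-\gamma\varepsilon^2/2$.

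Replace the minimum in Lemma 1 by the concave functional
$$F[\rho]=-\tau\log\sum_{i=1}^me^{-\langle\rho,\psi_i\rangle/\tau},\qquad\tau=\frac{\gamma\varepsilon^2}{4mN\log m}.$$
It lies below the minimum by at most $\tau\log m$. Hence $L_F\ge-\gamma\varepsilon^2/(4mN)$, while the periodic trajectory has average cost at most $-\gamma\varepsilon^2/(2mN)$.

The derivative $F'[\rho]$ is a convex combination of the $\psi_i$, so $\|F'[\rho]\|\le2\|p\|+O(\varepsilon)$. Its weights are Lipschitz functions of the numbers $\langle\rho,\psi_i-\psi_1\rangle/\tau$, and $\|\psi_i-\psi_1\|=O(\varepsilon)$. Consequently,
$$\|F'[\rho]-F'[\sigma]\|\le c\min\{\varepsilon,d(\rho,\sigma)\}\le c\,\varepsilon^{1-\alpha}d(\rho,\sigma)^\alpha.$$
Thus $\|F\|_{1,\alpha}\le\eta$ for small $\varepsilon$. ∎

### 4.2 A Storage Functional for Small Curvature

The restriction $\alpha<1$ in Theorem 2 cannot be removed. Let $d_2$ denote the quadratic Wasserstein distance.

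**Theorem 3.** Let items 1 and 2 of Assumption 2 hold, and let $f_0$ be a contraction in some Euclidean norm, which we use to define $d_2$. There is $\eta>0$ such that every $F$ with $\|F\|_{1,1}\le\eta$ has a unique optimal steady-state measure $\rho_\star$ and is strictly dissipative at $\rho_\star$. One can take $\varrho(t)=\eta t^2/2$ and
$$\lambda[\rho]=\langle\rho,h\rangle+\beta\,d_2(\rho,\rho_\star)^2+\eta\,d(\rho,\rho_\star)^2,\tag{10}$$
for some $\beta>0$ and some function $h$ of at most linear growth.

## 5 The LQR Case

Consider $s_+=As+Ba+w$ with $w\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$, and a positive definite quadratic stage cost. Rotate the cost by the Riccati value function and measure the action from the optimal feedback. This gives
$$f(s,a)=A_{\mathrm c}s+Ba,\qquad L(s,a)=a^\top\tilde Ra,$$
with $A_{\mathrm c}$ Schur stable and $\tilde R\succ0$. Since $A_{\mathrm c}$ is a contraction in a suitable Euclidean norm, Assumption 2 holds and Theorem 3 applies. Here the invertibility required in Theorem 2 can be dropped.

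**Theorem 4.** Let $(A,B)$ be controllable. If $A_{\mathrm c}=0$, then $R_\star=\infty$. Otherwise the conclusion of Theorem 2 holds, and $R_\star=0$.

*Proof.* If $A_{\mathrm c}=0$, then $Hp$ is constant and $\pi_p$ can be chosen constant. Assumption 1 holds with $\bar r=\infty$, and we have $\theta=0$ and $Z=0$. Theorem 1 gives $R_\star=\infty$.

Now let $A_{\mathrm c}\ne0$. By the proof of Theorem 2, it suffices to find arbitrarily small non-reciprocal $p$. We may thus assume that $p=0$ is reciprocal.

Here $C=\frac12B\tilde R^{-1}B^\top$ is constant. Test reciprocity on $u_j(s)=j\sin(\zeta^\top s/j)$ and $v_j(s)=j\sin(\omega^\top s/j)$. Their gradients are bounded and converge pointwise to $\zeta$ and $\omega$. Dominated convergence gives $\zeta^\top CA_{\mathrm c}^\top\omega=\zeta^\top A_{\mathrm c}C\omega$, and so
$$CA_{\mathrm c}^\top=A_{\mathrm c}C.$$
The range of $C$, which equals that of $B$, is therefore invariant under $A_{\mathrm c}$. Controllability forces $C\succ0$. Then $A_{\mathrm c}$ is similar to a symmetric matrix, and there are $\kappa\ne0$ and $\zeta\ne0$ with $A_{\mathrm c}^\top\zeta=\kappa\zeta$.

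On functions of $z=\zeta^\top s$, the objects $H$, $P_p$ and $S_p$ coincide with those of the scalar system
$$z_+=\kappa z+\bar a+\zeta^\top w,\qquad \bar L=\bar a^2/(2\zeta^\top C\zeta).$$
Since $0<|\kappa|<1$, Lemma 4 applies to this system and provides the required $p$. ∎

### 5.1 Illustration

The numerical example of [5] has
$$A=\begin{bmatrix}0.8&0.5\\-0.5&0.7\end{bmatrix},\qquad B=\begin{bmatrix}0\\0.5\end{bmatrix}.$$
This pair is controllable, and feedback does not change the first row of $A$. Its dissipativity margin is therefore zero.

The role of the noise is clearest for $s_+=\kappa s+a+w$ with $L=a^2$ and $0<\kappa<1$. If $w=0$, then
$$a^2+(1-\kappa)(s^2-s_+^2)=(1-\kappa)^2s^2+\kappa(s_+-s)^2.$$
Every $\rho$ is then a steady state under $a=(1-\kappa)s$, with cost $(1-\kappa)^2\,\mathbb E_\rho[s^2]$. It follows that $\lambda[\rho]=(1-\kappa)\,\mathbb E_\rho[s^2]$ satisfies (3) for every $F$. The margin is infinite without noise, and zero with Gaussian noise of any positive variance.

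## 6 Conclusion

For MDPs with transition densities that satisfy the conditions of Remark 1, dissipativity tolerates all small Lipschitz terms exactly when a cyclic monotonicity condition holds near the optimum. A single storage functional then serves all these terms. Smooth additive noise destroys this condition for the systems of Theorem 2. When their optimal closed loop is also contractive, smallness in $C^{1,1}$ guarantees strict dissipativity, whereas smallness in $C^{1,\alpha}$ with $\alpha<1$ does not even guarantee dissipativity.

For these systems, a designer who adds or learns a nonlinear cost term cannot rely on a small size and slope alone. Theorem 2 leaves open active constraints and nonlinear closed-loop maps that are not invertible.

## 7 Appendix

### 7.1 Proof of Lemma 2

Since $L_{aa}(s,0)\succeq2c_0I$ and the third derivatives are bounded, we have $L_{aa}\succeq c_0I$ on a fixed ball $|a|\le a_0\le1$. For small $|U|_2$, the function
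$$a\mapsto L(s,a)-U(f(s,a))+U(f_0(s))$$
is uniformly strongly convex on this ball. It vanishes at $a=0$ and is everywhere at least $c_0|a|^2-c|U|_2|a|$. It therefore has a unique minimizer $a_U(s)=O(|U|_2)$, with the stated quadratic growth.

Apply the implicit function theorem to $L_a=f_a^\top\nabla U(f)$. The Jacobian
$$M_U=L_{aa}-f_a^\top\nabla^2U\,f_a-\nabla U\cdot f_{aa}$$
is uniformly positive definite. This gives smoothness, the uniform bounds, and the formula for the variation of $y_U$ with $C_U=f_aM_U^{-1}f_a^\top$. Since $L_{as}(s,0)=0$, it also gives $Da_U=O(|U|_2)$, and hence the estimate on $Dy_U$.

The envelope theorem yields $D\mathsf H(U)[V]=V\circ y_U$, and thus
$$D^2\mathsf H(U)[V,V]=\nabla V(y_U)^\top C_U\nabla V(y_U).$$
Along $U=tX$, the derivative of $C_U$ at $t=0$ is $C\nabla^2X\,C$ plus a term linear in $\nabla X$. Differentiating the last display proves (9).

For statement 3, the decay of $g$ and its derivatives gives
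$$\|g(\cdot-y)-g(\cdot-y')\|_W\le c\min\{1,|y-y'|\}\,(W(y)+W(y')),\tag{11}$$
and a second-order Taylor bound of the same kind. Hence $\mathcal T_p$ is a bounded operator for $\|\cdot\|_W$. It satisfies $\|\mathcal T_p-\mathcal T_{p'}\|\le c\|p-p'\|$ and is differentiable in operator norm along lines.

Choose $N_0$ with $\delta_{N_0}(0)\le\frac14$. Then $\delta_{N_0}(p)\le\frac12$ for small $\|p\|$, which gives uniform geometric decay. The claims on $\sigma_p$ follow from
$$\sigma_{p'}-\sigma_p=\sum_{j\ge0}\mathcal T_{p'}^j(\mathcal T_{p'}-\mathcal T_p)\sigma_p.\tag{12}$$

For statement 4, let $\kappa<1$ be the contraction factor. Drive two copies of the chain from $s$ and $s'$ with the same noise, and let $y,y'$ be their values just before the $N$-th noise is added. Then $|y-y'|\le c\kappa^N|s-s'|$ and $\mathbb EW(y)\le c(1+\kappa^{2N}|s|^2)$, and likewise for $y'$. By (11), the two laws at time $N$ are within $c\kappa^N(W(s)+W(s'))$ of each other. Integrating against the positive and negative parts of $\rho-\sigma$ gives $\delta_N(0)\le c\kappa^N$. ∎

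### 7.2 Proof of Lemma 4

Suppose that all sufficiently small $p$ are reciprocal. Write $\Gamma=D^2\mathsf H(0)$, $\Gamma_3=D^3\mathsf H(0)$, and
$$KV=G(V\circ f_0),\qquad\mathsf S(U,V)=\langle\sigma_0,\Gamma[U,V]\rangle.$$

*Step 1: two identities.* Let $U=Gu$, $V=Gv$ and $Y=Gq$. Reciprocity at $p=0$ reads
$$\mathsf S(U,KV)=\mathsf S(KU,V).\tag{13}$$
The derivative of $S_p(u,P_pv)$ along $p=tq$ at $t=0$ is
$$\Phi(Y;U,V)=\langle\dot\sigma(Y),\Gamma[U,KV]\rangle+\langle\sigma_0,\Gamma_3[Y,U,KV]\rangle+\mathsf S(U,G\Gamma[Y,V]).$$
Here, by (12), $\dot\sigma(Y)=\sum_j\mathcal T_0^j\mu_Y$, where $\mu_Y$ has zero mass and density
$$s'\mapsto-\int\nabla g(s'-f_0(s))^\top C(s)\nabla Y(f_0(s))\,\sigma_0(\mathrm ds).$$
Reciprocity along this line gives
$$\Phi(Y;U,V)=\Phi(Y;V,U).\tag{14}$$

The operator $G$ multiplies $e^{\mathrm i\omega^\top y}$ by the characteristic function $\hat g(\omega)$. This function is real analytic, and so is nonzero on a dense set. After complexification, (13) and (14) thus hold for exponentials with frequencies in a dense set. By dominated convergence, they hold for all frequencies.

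Each term is a multilinear integral expression, bounded by a polynomial in the frequencies. Fourier inversion and Fubini's theorem therefore extend both identities to all $Y,U,V\in C_c^\infty$.

*Step 2: oscillating test functions.* Since $f_0$ is a diffeomorphism, we can regard $C$ and $T$ as smooth functions of $y=f_0(s)$. The measure $\sigma_0$ is a convolution with $g$, so $y$ has a smooth density $\nu$. In these coordinates,
$$\mathsf S(U,V)=\int\nu\,\nabla U^\top C\nabla V\,\mathrm dy.$$
Fix $V,\chi\in C_c^\infty$ and $\zeta\ne0$, and set
$$U_N(y)=N^{-1}\chi(y)\sin(N\zeta^\top y),\qquad\Theta_N=\nabla U_N^\top C\nabla U_N,\qquad X=KV.$$
We have $\nabla U_N=O(1)$ and $\nabla^2U_N=O(N)$, and $\nabla U_N\nabla U_N^\top$ converges weakly to $\frac12\chi^2\zeta\zeta^\top$.

The operator $K$ has the smooth kernel $g(f_0^{-1}(y')-y)\,|\det Df_0^{-1}(y')|$. Repeated integration by parts in $y'$, on the support of $\chi$, shows that
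$$KU_N\qquad\text{and}\qquad G\Gamma[U_N,V]=K(\nabla U_N^\top C\nabla V)$$
are uniformly $O(N^{-j})$ for every $j$, together with their derivatives. One integration by parts gives $\|\mu_{U_N}\|_W=O(N^{-1})$, so $\|\dot\sigma(U_N)\|_W\to0$.

Take $Y=U=U_N$ in (14). Four of the six terms tend to zero, leaving
$$\langle\sigma_0,\Gamma_3[U_N,U_N,X]\rangle=\mathsf S(V,K\Theta_N)+o(1)=\mathsf S(X,\Theta_N)+o(1).\tag{15}$$
The last equality uses (13).

*Step 3: the contradiction.* The first term of (9) can be written as
$$2(C\nabla X)^\top\nabla^2U_N\,C\nabla U_N=(C\nabla X)^\top\nabla\Theta_N-\nabla U_N^\top(\partial_{C\nabla X}C)\nabla U_N.$$
The first term on the right integrates against $\nu$ to exactly $\mathsf S(X,\Theta_N)$, and so cancels in (15). Passing to the limit in the remaining terms gives
$$\int\nu\chi^2\big(e^\top\nabla^2X\,e+b^\top\nabla X\big)\,\mathrm dy=0,$$
where $e=C\zeta$ and $b$ is a smooth vector field independent of $V$ and $\chi$.

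By hypothesis, we can choose $y_0$ and $\zeta$ with $\nu(y_0)>0$ and $e(y_0)\ne0$. Since $\chi$ is arbitrary, the bracket vanishes at $y_0$. Now
$$X(y)=\int g(s-y)\,V(f_0(s))\,\mathrm ds,$$
and $V\circ f_0$ ranges over all of $C_c^\infty$. With $e$ and $b$ frozen at $y_0$, we conclude that $e^\top\nabla^2g\,e-b^\top\nabla g=0$ on $\mathbb R^n$. Taking Fourier transforms gives
$$\big((e^\top\omega)^2-\mathrm i\,b^\top\omega\big)\,\hat g(\omega)=0\quad\text{for all }\omega.$$
This is false for small $\omega$ with $e^\top\omega\ne0$, because $\hat g(0)=1$. ∎

### 7.3 Proof of Theorem 3

Use coordinates in which $|Df_0|\le\kappa<1$, and fix $\kappa'\in(\kappa,1)$.

*Step 1: linear perturbations.* For Lipschitz $v$, we have $|\nabla Gv|_\infty\le\operatorname{Lip}v$ and $|\nabla^2Gv|_\infty\le c_g\operatorname{Lip}v$. Let
$$\mathcal U_\delta=\{U\in\mathcal U:\ |\nabla U|_\infty\le\delta,\ |\nabla^2U|_\infty\le(c_g+1)\delta\}.$$
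Fix $\delta$ so small that Lemma 2 applies and $|Dy_U|\le\kappa'$ on this convex set. Integrating $D\mathsf H(U)[V]=V\circ y_U$ along a segment gives
$$\operatorname{Lip}(\mathsf HU-\mathsf HU')\le\kappa'\operatorname{Lip}(U-U').$$

If $\varphi\in\mathcal B_\eta$ and $\eta$ is small, the map $U\mapsto G(\mathsf HU-\varphi)$ therefore preserves $\mathcal U_\delta$ and contracts the Lipschitz seminorm. Its iterates converge modulo constants. The limit $U^\varphi$ is the image under $G$ of a Lipschitz function minus $\varphi$, so it is smooth and belongs to $\mathcal U_\delta$. It satisfies
$$G(\mathsf HU^\varphi-\varphi)=U^\varphi+\text{const},\qquad\operatorname{Lip}(U^\varphi-U^{\varphi'})\le c\|\varphi-\varphi'\|.\tag{16}$$

The closed loop under $a_{U^\varphi}$ contracts $d_2$ by the factor $\kappa'$, so it has a unique steady state $\sigma^\varphi\in\mathcal M$. Lemma 2 and (16) give $|y_{U^\varphi}-y_{U^{\varphi'}}|_\infty\le c\|\varphi-\varphi'\|$, and hence $d_2(\sigma^\varphi,\sigma^{\varphi'})\le c\|\varphi-\varphi'\|$. Since
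$$d(\mu*g,\mu'*g)\le c\,d_2(\mu,\mu'),\tag{17}$$
the same bound holds for $d(\sigma^\varphi,\sigma^{\varphi'})$.

For small $\eta$, the map $\varphi\mapsto F'[\sigma^\varphi]$ is thus a contraction of $\mathcal B_\eta$ modulo constants. Let $\varphi$ be its fixed point, and put
$$\rho_\star=\sigma^\varphi,\qquad a_\star=a_{U^\varphi},\qquad h=\mathsf HU^\varphi-\varphi,\qquad L_\star=\ell[\rho_\star,a_\star]+F[\rho_\star].$$

*Step 2: the dissipation inequality.* Let $\ell[\rho,\pi]<\infty$, $\rho_+=\mathcal T_\pi\rho$ and $e^2=\mathbb E|a-a_\star(s)|^2$. Integrate the quadratic growth bound of Lemma 2, which is an equality at $a_\star$. Using (16), we obtain
$$\ell[\rho,\pi]-\ell[\rho_\star,a_\star]+\langle\rho-\rho_\star,\varphi\rangle+\langle\rho-\rho_+,h\rangle\ge c_1e^2$$
for some $c_1>0$. The bound on $\|F\|_{1,1}$ gives
$$F[\rho]\ge F[\rho_\star]+\langle\rho-\rho_\star,\varphi\rangle-\tfrac\eta2\,d(\rho,\rho_\star)^2.$$

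Let $x=d_2(\rho,\rho_\star)$. Coupling $\rho$ and $\rho_\star$ optimally shows that their successors, before the noise is added, are within $\kappa'x+ce$ in $d_2$. With (17), it follows that for some $\kappa''<1$,
$$d_2(\rho_+,\rho_\star)^2\le\kappa''x^2+ce^2,\qquad d(\rho_+,\rho_\star)^2\le c(x^2+e^2).$$
These constants do not depend on $\eta$ or $F$. For the functional (10), we conclude that
$$\begin{aligned}&\ell[\rho,\pi]+F[\rho]-L_\star+\lambda[\rho]-\lambda[\rho_+]\\&\quad\ge(c_1-c\beta-c\eta)\,e^2+\big(\beta(1-\kappa'')-c\eta\big)\,x^2+\tfrac\eta2\,d(\rho,\rho_\star)^2.\end{aligned}$$
Choose first $\beta$, and then $\eta$, so that the first two coefficients are nonnegative. Applied to steady states, this inequality shows that $L_F=L_\star$ and that $\rho_\star$ is the only optimal steady-state measure. It is then the claimed strict dissipation inequality. ∎
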